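\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\mathrm{Proj}}

\title{\textbf{A Short Proof of the Probabilistic Guarantee for Stochastic Recursive Gradient in Non-Convex Finite Sum Problems}}
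\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong, Li and Lahiri showed that their algorithm Prob-SARAH finds an $\eps$-stationary point of a non-convex finite sum, with high probability, using $\tilde{\mathcal O}(\eps^{-3}\wedge\sqrt n\,\eps^{-2})$ gradient evaluations. We give a short, self-contained proof for the same algorithm, assumptions and hyperparameters, with a bound on the stopping time that is no larger than theirs. The error of the gradient estimator is treated as a single martingale. Its squared norm, divided by the running sum of squared increment bounds, has an exponential moment that grows by at most a constant per batch. This follows from the scalar Hoeffding lemma and the convexity of the exponential.

\medskip
\noindent\textit{\textbf{Keywords:}} variance reduction, non-convex optimization, high-probability bound, self-normalized martingale
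\end{abstract}

\section{Introduction}

This paper concerns the minimization of a finite sum
\[
f(\bx)=\frac1n\sum_{i=1}^n f_i(\bx),\qquad \bx\in\D,
\]
where $\D\subset\RR^d$ is compact and the $f_i$ are smooth but need not be convex. For an accuracy $\eps$ and a failure probability $\delta$, a single run of a stochastic algorithm should return a point $\hat\bx$ with
\[
\PP\big(\|\nabla f(\hat\bx)\|\le\eps\big)\ge1-\delta,
\]
at a cost polylogarithmic in $1/\delta$. \citet[Theorem 3.1]{zll} achieve this with Prob-SARAH, a recursive gradient method with a constant step size.

The constant step size is what makes the analysis difficult. The error of the gradient estimator is a martingale whose increments are bounded in terms of earlier estimators. The scale of the error is therefore random, and a Chernoff parameter cannot be tuned to it in advance. Zhong et al.\ construct a $\cosh$ supermartingale using a lemma of \citet{pinelis92}, and then take a union bound over a grid of scales (peeling) as in \citet{jin}. The first batch of each outer iteration is drawn without replacement. They treat it by a second inequality, obtained from the comparison theorem of \citet{hoeffding}, the tail bound of \citet{pinelis94}, and a series of moment estimates.

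We normalize the martingale by its current scale at every step, which leaves no parameter to tune. One short calculation then replaces both inequalities.

\subsection{Related Works}
\begin{itemize}
\item \textbf{High-Probability Bounds for Recursive Gradients:} The SARAH estimator is due to \citet{nguyen}. \citet{wang} analyze it in expectation with a constant step size, using the descent inequality that also appears below. \citet{fang} prove high-probability bounds for SPIDER, whose steps have deterministically bounded length. The recent framework of \citet{luo26} assumes bounded updates, for instance through normalization or clipping, and works with a deterministic variance budget. For the guarantee of Prob-SARAH itself, the only earlier proof we know is that of \citet{zll}. We keep its outline (an error bound, then descent over a window of outer iterations) and its threshold for the second stopping rule. We use none of its lemmas.

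\item \textbf{Self-Normalized Martingales:} Classical bounds for martingales of random scale use mixtures over the Chernoff parameter \citep{dlp}. The result closest to our Theorem~\ref{thm:mart} is that of \citet[Section 3.1]{chen}. For a scalar sum $S_N$ of $N$ random signs with predictable weights whose squares sum to $V_N$, they prove $\EE\exp(S_N^2/(4V_N))\le\sqrt e\,N$. Our inequality is a vector-valued, blockwise version of theirs. Their negative result for $d\ge2$ concerns normalization by a Gram matrix and does not apply here. Potentials of this form, and the idea of letting them grow additively, appear earlier in online learning \citep{cfh,ls14,ls15}. Recursive bounds on moment generating functions are used for SGD by \citet{harvey}. The martingale for sampling without replacement is due to \citet{serfling}.
\end{itemize}

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{One elementary concentration inequality:} Theorem~\ref{thm:mart} is dimension-free, allows random bounds, and needs no range for those bounds. We apply it once per iterate, to the first batch and the later mini-batches together. Its proof uses no peeling, no moment expansion and no prior vector concentration result.

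\item \textbf{A short proof of the full guarantee:} Our error bound shows that every sufficiently late outer iteration either stops with a correct output or decreases $f$ by a definite amount. No remainder terms need to be summed. We recover both the complexity bound and the explicit stopping time of \citet[Theorems 3.1 and C.1]{zll}.
\end{itemize}

\subsection{Notation}
Norms are Euclidean and logarithms are natural. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $C_e=\sum_{i\ge1}i^{-2}$. We write $\Proj(\bx,\D)$ for a point of $\D$ nearest to $\bx$, with ties broken by a fixed rule. Given a filtration $(\F_t)$, we put $\EE_t=\EE[\,\cdot\mid\F_t]$. The notation $\tilde{\mathcal O}_{L,\Delta_f,\alpha_M}$ hides constants depending on the subscripts, and factors polylogarithmic in $1/\eps$, $1/\delta$ and the diameter of $\D$.

\section{Prob-SARAH Algorithm}

Algorithm~\ref{alg} restates the method of \citet{zll}. For the analysis we let the recursion continue forever, ignoring the return statement, so that all quantities are defined for every $j$. The estimation error is
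\[
\be_k^{(j)}=\bnu_k^{(j)}-\nabla f\big(\bx_k^{(j)}\big).
\]

\begin{algorithm}[ht]
\caption{Prob-SARAH \citep{zll}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\tilde\bx_0\in\D$, sequences $\eta_j,B_j,b_j,K_j,\eps_j$, and tolerances $\tilde\eps,\eps$
\FOR{$j=1,2,\ldots$}
\STATE Draw a batch $\mathcal I_j$ of $B_j$ uniform indices from $\{1,\ldots,n\}$ without replacement
\STATE $\bx_0^{(j)}\leftarrow\tilde\bx_{j-1}$ and $\bnu_0^{(j)}\leftarrow\frac1{B_j}\sum_{i\in\mathcal I_j}\nabla f_i(\bx_0^{(j)})$
\FOR{$k=1,\ldots,K_j$}
\STATE $\bx_k^{(j)}\leftarrow\Proj(\bx_{k-1}^{(j)}-\eta_j\bnu_{k-1}^{(j)},\D)$
\STATE Draw a mini-batch $\mathcal I_k^{(j)}$ of $b_j$ uniform indices with replacement
\STATE $\bnu_k^{(j)}\leftarrow\bnu_{k-1}^{(j)}+\frac1{b_j}\sum_{i\in\mathcal I_k^{(j)}}\big[\nabla f_i(\bx_k^{(j)})-\nabla f_i(\bx_{k-1}^{(j)})\big]$
\ENDFOR
\STATE $\tilde\bx_j\leftarrow\bx_{K_j}^{(j)}$ and $W_j\leftarrow\frac1{K_j}\sum_{k=0}^{K_j-1}\|\bnu_k^{(j)}\|^2$
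\IF{$W_j\le\tilde\eps^2$ (first stopping rule) and $\eps_j\le\eps^2/2$ (second stopping rule)}
\STATE \textbf{Return} $\hat\bx=\bx_{\hat k}^{(j)}$, where $\hat k$ minimizes $\|\bnu_k^{(j)}\|$ over $0\le k<K_j$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

This section states the results and explains how they fit together. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Technical Assumptions}
The following conditions are contained in Assumptions 3.1--3.4 of \citet{zll}. Appendix~\ref{app:remarks} records how we read their statements.

\begin{assumption}[Boundedness]\label{as:bound}
The set $\D$ is compact, $\|\nabla f_i\|\le\alpha_M$ on $\D$ for every $i$, and $\sup_\D f-\inf_\D f\le\Delta_f$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz on $\D$, where $L>0$.
\end{assumption}

\begin{assumption}[Smooth extension]\label{as:ext}
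Some $\tilde f:\RR^d\to\RR$ with $L$-Lipschitz gradient agrees with $f$ on $\D$ in value and gradient, and satisfies $\tilde f(\Proj(\bx,\D))\le\tilde f(\bx)$ for all $\bx\in\RR^d$.
\end{assumption}

\begin{assumption}[Normalization]\label{as:norm}
We have $\eps\le1/e$ and $\alpha_M^2\ge1/10240$, and the diameter $d_1$ of $\D$ satisfies $d_1\ge1$.
\end{assumption}

\subsection{Main Results on Complexity}
Fix $\delta\in(0,1)$. The hyperparameters are those of \citet[Theorem 3.1]{zll}, with counts rounded up:
\begin{equation}\label{eq:par}
\begin{gathered}
\eta_j=\frac1{4L},\quad B_j=j^2\wedge n,\quad K_j=\big\lceil\sqrt{B_j}\big\rceil,\quad b_j=\lceil l_jK_j\rceil,\quad
\eps_j=\frac{8L^2}{j^3}+2q_j,\quad\tilde\eps^2=\frac{\eps^2}5,\\
\delta_j'=\frac{\delta}{4C_ej^4},\quad
l_j=18\Big(\log\frac2{\delta_j'}+\log\log(2d_1j^3)\Big),\quad
q_j=\frac{128\alpha_M^2}{B_j}\log\Big(\frac3{\delta_j'}\Big)\mathbf 1\{B_j<n\}.
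\end{gathered}
\end{equation}
To state explicit bounds, put $c=8L^2+256\alpha_M^2\log(12C_e/\delta)$ and $a=64\alpha_M/\eps$, and let
\[
R=\frac{\sqrt{80L\Delta_f}}\eps\vee\frac{2\sqrt c}\eps\vee 3a\log a,
\qquad
T=\Big\lceil R\vee\frac{80L\Delta_f}{\sqrt n\,\eps^2}\Big\rceil.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:bound}--\ref{as:norm} and the choices \eqref{eq:par}, the following holds with probability at least $1-\delta$, simultaneously for all $\eps\in(0,1/e]$. Algorithm~\ref{alg} stops within $2T$ outer iterations, its output satisfies $\|\nabla f(\hat\bx)\|\le\eps$, and the number of component gradients it evaluates is at most
\[
192\,l_{2T}\big(R^3\wedge\sqrt n\,R^2\big)
=\tilde{\mathcal O}_{L,\Delta_f,\alpha_M}\Big(\frac1{\eps^3}\wedge\frac{\sqrt n}{\eps^2}\Big).
\]
\end{theorem}

The accuracy $\eps$ enters the algorithm only through the stopping rules, so the theorem includes the property that Zhong et al.\ call $\eps$-semi-independence.

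\subsection{Proof Sketch}
The proof rests on one inequality. In it, time is divided into blocks, and the bounds for a block are known when that block begins.

\begin{theorem}[Self-normalized inequality with random bounds]\label{thm:mart}
Let $\bX_1,\ldots,\bX_N$ be integrable random vectors in $\RR^d$ adapted to $(\F_t)_{t=0}^N$, and let $0=t_0<\cdots<t_m=N$ be fixed integers. Suppose that $\|\bX_t\|\le r_t<\infty$, where $r_t$ is $\F_{t_{i-1}}$-measurable whenever $t_{i-1}<t\le t_i$. Put $\bS_t=\sum_{s\le t}(\bX_s-\EE_{s-1}\bX_s)$. Then for every $u>0$,
\[
\PP\Big(\|\bS_N\|^2>4u\sum_{t=1}^Nr_t^2\Big)\le8m\,e^{-u}.
\]
\end{theorem}

To see why, let $V_t$ be the running sum of the $r_t^2$ and consider $\exp(\|\bS_t\|^2/(4V_t))$. Each step adds noise to $\bS_t$, but it also enlarges $V_t$. As a result, the conditional mean of the new potential is at most a convex combination of the old potential and the constant $e^2$. Hence a whole block adds at most a constant to its expectation.

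The error $\be_k^{(j)}$ has exactly this form, with one block for each of the $k+1$ batches drawn so far in iteration $j$. A union bound gives the following.

\begin{proposition}[Estimation error]\label{prop:err}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\big\|\be_k^{(j)}\big\|^2\le\frac{W_j}9+\frac{\eps_j}{64}
\qquad\text{for all }j\ge1\text{ and }0\le k<K_j.
\]
\end{proposition}

The rest is deterministic. The second stopping rule holds for all $j\ge R$. If the first rule also holds, the selected estimator and its error are both small, so the output is correct. If the first rule fails, the estimators dominate their errors, so $f$ drops by more than $K_j\eps^2/(80L)$. Consecutive drops cannot total more than $\Delta_f$.

\section{Conclusion}
The high-probability guarantee of Prob-SARAH follows from one self-normalized inequality and the usual descent step. Because that inequality needs no range for the random scale, the diameter of $\D$ enters only through the prescribed formula for $l_j$, and the proof uses only $l_j\ge9\log(2/\delta_j')$ to control the error. We have not revisited the alternative, $\eps$-dependent parameter setting in Theorem C.2 of \citet{zll}.

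\appendix

\section{Remarks on Assumptions and Constants}\label{app:remarks}

\begin{remark}[Conventions]
\citet{zll} print the domain of $\tilde f$ as $\D$. However, their assumption evaluates $\tilde f$ on all of $\RR^d$, and their descent step uses smoothness there together with $\nabla\tilde f=\nabla f$ on $\D$. Assumption~\ref{as:ext} makes this meaning explicit. We start the series for $C_e$ at $1$ rather than at the printed index $0$. In their explicit bounds, as in ours, the dependence on $L,\Delta_f,\alpha_M$ is polynomial. We need neither an interior minimizer nor convexity of $\D$.
\end{remark}

\begin{remark}[Stopping time]
Theorem C.1 of \citet{zll} bounds the number of outer iterations by $2(T_1\vee T_2\vee T_3\vee T_4)$, where in our notation
\[
T_1\ge\Big\lceil\frac{\sqrt{320L\Delta_f}}\eps+\frac{320L\Delta_f}{\sqrt n\,\eps^2}\Big\rceil,\qquad
T_3=\Big\lceil\frac{2\sqrt c}\eps\Big\rceil,\qquad T_4=\lceil3a\log a\rceil.
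\]
Thus $T\le T_1\vee T_3\vee T_4$, and Theorem~\ref{thm:main} implies their bound.
\end{remark}

\section{Proofs of Main Theorems}\label{app:proofs}

We use Hoeffding's lemma in its conditional form.

\begin{lemma}[\citealp{hoeffding}]\label{lem:h}
Let $U$ be a bounded real random variable with $|U|\le h$, where $h$ is measurable with respect to a $\sigma$-field $\mathcal G$. Then $\EE\big[e^{U-\EE[U\mid\mathcal G]}\mid\mathcal G\big]\le e^{h^2/2}$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mart}}]
Fix $v>0$ and put
\[
V_t=v+\sum_{s\le t}r_s^2,\qquad
\theta_t=\frac{r_t^2}{V_t}\in[0,1],\qquad
Y_t=\frac{\|\bS_t\|^2}{4V_t},\qquad
U_t=\frac{\langle\bS_{t-1},\bX_t\rangle}{2V_t}.
\]
We have $\|\bS_t-\bS_{t-1}\|\le2r_t$. In particular $Y_t\le t$ by Cauchy--Schwarz, so all expectations below are finite. Expanding the square and using $V_{t-1}/V_t=1-\theta_t$ gives
\begin{equation}\label{eq:expand}
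Y_t\le(1-\theta_t)Y_{t-1}+(U_t-\EE_{t-1}U_t)+\theta_t.
\end{equation}
Moreover $U_t^2\le\|\bS_{t-1}\|^2r_t^2/(4V_t^2)\le\theta_tY_{t-1}$. By Lemma~\ref{lem:h} and then convexity of the exponential,
\begin{equation}\label{eq:step}
\EE_{t-1}e^{Y_t}
\le\exp\Big(\Big(1-\frac{\theta_t}2\Big)Y_{t-1}+\frac{\theta_t}2\cdot2\Big)
\le\Big(1-\frac{\theta_t}2\Big)e^{Y_{t-1}}+\frac{\theta_t}2\,e^2.
\end{equation}
That is, $\EE_{t-1}[e^{Y_t}-e^2]\le(1-\theta_t/2)(e^{Y_{t-1}}-e^2)$. All the $\theta_t$ in block $i$ are $\F_{t_{i-1}}$-measurable, so we may iterate through that block. With $\rho_i=\prod_{t_{i-1}<t\le t_i}(1-\theta_t/2)\in[0,1]$, we get
\[
\EE_{t_{i-1}}\big[e^{Y_{t_i}}-e^2\big]\le\rho_i\big(e^{Y_{t_{i-1}}}-e^2\big)\le e^{Y_{t_{i-1}}}-1.
\]
Since $Y_0=0$, it follows that $\EE e^{Y_N}\le1+m(e^2-1)\le8m$. Markov's inequality gives $\PP(\|\bS_N\|^2>4uV_N)\le8me^{-u}$. As $v\downarrow0$, these events increase to the one in the statement.
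\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:err}}]
Fix $j$ and $0\le k<K_j$, and drop the index $j$ where it is not needed. Let $\F_t$ be generated by all earlier outer iterations and the first $t$ indices $i_1,\ldots,i_t$ drawn in this one. We write $\be_k$ in the form $\bS_N$, taking the first $k+1$ batches as the blocks.

\emph{The first batch.} If $B=n$, then $\be_0=0$, and we take $\bX_t=0$ and $r_t=0$. Otherwise, for $t\le B$ let $\bg_t=\nabla f_{i_t}(\bx_0)$, and let $\bmu_t$ be the mean of $\nabla f_i(\bx_0)$ over the $n-t$ indices not yet drawn. Then $\EE_{t-1}\bg_t=\bmu_{t-1}$ and $\bmu_{t-1}-\bmu_t=(\bg_t-\bmu_{t-1})/(n-t)$. Since $\sum_{t\le B}\bg_t=n\bmu_0-(n-B)\bmu_B$,
\[
\be_0=\frac{n-B}B(\bmu_0-\bmu_B)=\sum_{t=1}^B(\bX_t-\EE_{t-1}\bX_t),
\qquad\text{where }\bX_t=\frac{n-B}{n-t}\cdot\frac{\bg_t}B.
\]
Here we may take $r_t=\alpha_M/B$.

\emph{The mini-batches.} For $t$ in the $p$-th mini-batch, $1\le p\le k$, let
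\[
\bX_t=\frac1b\big[\nabla f_{i_t}(\bx_p)-\nabla f_{i_t}(\bx_{p-1})\big].
\]
Over this block, the vectors $\bX_t-\EE_{t-1}\bX_t$ sum to $\be_p-\be_{p-1}$. The point $\bx_p$ is at least as close to $\bx_{p-1}-\eta\bnu_{p-1}$ as $\bx_{p-1}$ is, so $\|\bx_p-\bx_{p-1}\|\le2\eta\|\bnu_{p-1}\|$. By Assumption~\ref{as:smooth} and $\eta=1/(4L)$, we may take $r_t=\|\bnu_{p-1}\|/(2b)$. This bound is known when the block begins.

\emph{The union bound.} Since $b\ge lK$,
\[
4\sum_tr_t^2=\frac{4\alpha_M^2}B\mathbf 1\{B<n\}+\frac1b\sum_{p=0}^{k-1}\|\bnu_p\|^2
\le\frac{4\alpha_M^2}B\mathbf 1\{B<n\}+\frac Wl.
\]
Take $u=\log(2/\delta_j')$, so that $u\ge\log8>2$. As $\log\log(2d_1j^3)\ge\log\log2>-1$, we have $l\ge18(u-1)\ge9u$. Also $\eps_j\ge2q_j\ge256u\,\alpha_M^2\mathbf 1\{B<n\}/B$. Hence $4u\sum_tr_t^2\le\eps_j/64+W_j/9$.

By Theorem~\ref{thm:mart}, the claimed bound fails at $(j,k)$ with probability at most $8(k+1)e^{-u}\le4K_j\delta_j'$. Since $K_j\le j$, the total failure probability is at most
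\[
\sum_{j\ge1}4j^2\delta_j'=\sum_{j\ge1}\frac\delta{C_ej^2}=\delta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We work on the event of Proposition~\ref{prop:err}, which does not depend on $\eps$. Whenever the second stopping rule holds, we have $\eps_j\le\frac52\tilde\eps^2$, and therefore
\begin{equation}\label{eq:key}
\big\|\be_k^{(j)}\big\|^2\le\tfrac14\big(W_j\vee\tilde\eps^2\big),\qquad0\le k<K_j.
\end{equation}

\emph{The output.} If the algorithm stops in iteration $j$, then $\|\bnu_{\hat k}^{(j)}\|^2\le W_j\le\tilde\eps^2$. By \eqref{eq:key},
\[
\|\nabla f(\hat\bx)\|\le\tilde\eps+\tilde\eps/2\le\eps.
\]

\emph{The second rule holds for $j\ge R$.} From \eqref{eq:par},
\[
\eps_j\le\frac c{j^2}+\frac{\eps^2}4\cdot\frac{a^2\log j}{j^2}.
\]
The first term is at most $\eps^2/4$ when $j\ge R$. Assumption~\ref{as:norm} gives $a\ge2e/\sqrt{10}>\sqrt e$, so $a\le3a\log a\le a^3$. The function $x^{-2}\log x$ decreases for $x\ge\sqrt e$. Thus for $j\ge3a\log a$,
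\[
\frac{a^2\log j}{j^2}\le\frac{a^2\cdot3\log a}{(3a\log a)^2}\le1,
\]
and the second term is also at most $\eps^2/4$.

\emph{The stopping time.} Suppose that iteration $j\ge R$ does not stop, so that $W_j>\tilde\eps^2$. Dropping superscripts, Assumption~\ref{as:ext} gives
\begin{align*}
f(\bx_{k+1})\le\tilde f(\bx_k-\eta\bnu_k)
&\le f(\bx_k)-\eta\langle\bnu_k-\be_k,\bnu_k\rangle+\frac{L\eta^2}2\|\bnu_k\|^2\\
&\le f(\bx_k)-\frac1{8L}\Big(\frac34\|\bnu_k\|^2-\|\be_k\|^2\Big),
\end{align*}
where the last step uses $2\langle\be_k,\bnu_k\rangle\le\|\be_k\|^2+\|\bnu_k\|^2$ and $\eta=1/(4L)$. Summing over $0\le k<K_j$ and applying \eqref{eq:key},
\[
f(\tilde\bx_{j-1})-f(\tilde\bx_j)\ge\frac{K_jW_j}{16L}>\frac{(j\wedge\sqrt n)\,\eps^2}{80L}.
\]
If the algorithm had not stopped by iteration $2T$, summing over $T<j\le2T$ would give
\[
f(\tilde\bx_T)-f(\tilde\bx_{2T})>\frac{(T^2\wedge\sqrt n\,T)\,\eps^2}{80L}\ge\Delta_f,
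\]
which contradicts Assumption~\ref{as:bound}.

\emph{The cost.} Iteration $j$ evaluates at most $B_j+2K_jb_j\le3l_jK_j^2$ gradients. Put $\kappa=R\wedge\sqrt n$. Since $R\ge1$, we have $T\le\lceil R^2/\kappa\rceil\le2R^2/\kappa$. For $j\le2T$ we also have $K_j\le4\kappa$: if $\kappa=R$ then $K_j\le2T\le4R$, and otherwise $K_j\le\lceil\sqrt n\rceil\le2\kappa$. As $l_j$ increases with $j$, the total cost is at most
\[
2T\cdot3l_{2T}(4\kappa)^2\le192\,l_{2T}R^2\kappa.
\]
Finally, $R=\tilde{\mathcal O}_{L,\Delta_f,\alpha_M}(1/\eps)$ and $l_{2T}=\tilde{\mathcal O}_{L,\Delta_f,\alpha_M}(1)$ by their definitions.
\end{proof}

\section{The Iterated-Logarithm Inequality}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the calculation \eqref{eq:step} also gives the concentration inequality of \citet[Theorem 3.2]{zll} without peeling, and with constant $8$ in place of $9$.

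We make two changes to their printed hypotheses. First, the bounds $r_t$ are predictable, as their proof requires. Second, the two cutoffs have ratio at least $2$, as they do in their application. Some such restriction is necessary, because the right-hand side becomes negative as the ratio tends to $1$.

\begin{proposition}
Let $\bz_1,\ldots,\bz_N\in\RR^d$ be martingale differences with $\|\bz_t\|\le r_t$, where $r_t$ is $\F_{t-1}$-measurable. Fix $\bar v\ge2v>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $t\le N$ with $\sum_{s\le t}r_s^2<\bar v$ satisfies
\[
\Big\|\sum_{s\le t}\bz_s\Big\|^2\le8\Big(v\vee\sum_{s\le t}r_s^2\Big)\Big(\log\frac2\delta+\log\log\frac{\bar v}v\Big).
\]
\end{proposition}

\begin{proof}
Replace $\bz_t$ and $r_t$ by zero from the first $t$ at which $\sum_{s\le t}r_s^2\ge\bar v$. This change is predictable, so the hypotheses are preserved. Use the notation from the proof of Theorem~\ref{thm:mart}, with $\bX_t=\bz_t$ and the given $v$. The increments now have norm at most $r_t$, so the last term of \eqref{eq:expand} improves to $\theta_t/4$. Hence \eqref{eq:step} holds with $\sqrt e$ in place of $e^2$, and
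\[
\EE_{t-1}e^{Y_t}\le e^{Y_{t-1}}+\frac{\sqrt e-1}2\,\theta_t\le e^{Y_{t-1}}+\frac{\theta_t}3.
\]
Since $\theta_t\le\log(V_t/V_{t-1})$, we have $\sum_t\theta_t\le H:=\log(1+\bar v/v)$. Therefore
\[
G_t=e^{Y_t}+\frac13\Big(H-\sum_{s\le t}\theta_s\Big)
\]
is a supermartingale with $G_t\ge e^{Y_t}$. Its initial value is $G_0=1+H/3\le2\log(\bar v/v)$, because $\bar v/v\ge2$. Ville's maximal inequality for nonnegative supermartingales gives $\PP(\max_tG_t\ge G_0/\delta)\le\delta$. Outside this event, $Y_t\le\log(2/\delta)+\log\log(\bar v/v)$ for all $t$. It remains to note that $4V_t\le8(v\vee\sum_{s\le t}r_s^2)$.
\end{proof}

\end{document}
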